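\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\reals{{\mathbb R}}
\def\ind{{\mathbb I}}
\def\eps{\varepsilon}
\def\res{{\rm res}}
\def\de{{\rm d}}
\def\<{\langle}
\def\>{\rangle}

\title{Message Passing and Stable Sparse Recovery\\ from $k+1$ Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-sparse vector in $\reals^N$ is determined by $k+1$ random linear measurements, but the classical decoder searches over supports. Approximate message passing (AMP) is much faster. Its guarantees, however, ask for a number of measurements $n$ that exceeds $k$ by a fixed fraction, or by a fraction that vanishes at an unspecified rate.

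We remove this overhead. After the columns of a random matrix are multiplied by power-law gains, a damped AMP iteration converges exponentially, with high probability, to any given $k$-sparse signal as soon as $n\ge k+\log^2N$. Nothing is assumed about the amplitudes. With $O(\log N)$ greedy steps added at the end, exactly $k+1$ measurements suffice, in polynomial time and with a loss of only $O(\log^3N)$ bits of precision.

We also determine the cost of having few spare measurements. Over all matrices and all decoders, the logarithm of the best noise amplification is of order $\log\frac{N}{n-k}\,\log\frac{n}{n-k}$, down to $n=k+1$. The AMP iteration attains this order whenever $n-k\ge\log^2N$.
\end{abstract}

\section{Introduction and overview}

Compressed sensing recovers a sparse vector $x_0\in\reals^N$ from $n<N$ measurements $y=Ax_0$. Donoho, Maleki and Montanari \cite{DMM} proposed to do this by the AMP iteration
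\begin{equation}\label{eq:amp}
x^{t+1}=\eta_t(x^t+A^*z^t),\qquad z^t=y-Ax^t+\frac{\|x^t\|_0}{n}\,z^{t-1},
\end{equation}
where $\eta_t$ is soft thresholding. Let $k$ be the number of nonzeros, $\delta=n/N$ and $\rho=k/n$. Their main theorem concerns the formal mean squared error given by state evolution. For every amplitude distribution, this error decays like $e^{-bt}$ when $\rho<\rho_{\rm SE}(\delta)$, and it does not tend to zero when $\rho>\rho_{\rm SE}(\delta)$.

This paper asks how close $n$ can be to $k$ in a theorem of this kind, for the true error at finite size, when the matrix may be designed. We obtain an exponent $b$ that depends only on $1-\rho$, for $\rho$ as large as $1-n^{-1}\log^2N$. A short greedy phase then reaches $\rho=1-1/n$, which is the last possible value. We also find the order of the best stability exponent throughout this range.

\subsection{Underdetermined Linear Systems}

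Let $1\le k<n\le N$, and put
\[
m=n-k,\qquad \gamma=\frac mn=1-\rho,\qquad \ell=\log\frac{eN}{m}.
\]
Thus $m$ counts the spare measurements. The signal $x_0$ is any fixed vector with at most $k$ nonzero entries. This covers the problems $+$ and $\pm$ of \cite{DMM}. We observe $y=Ax_0+\mathsf e$, where $\|\mathsf e\|\le\eps$ and $\eps\ge0$ is known.

Let $G$ be an $n\times N$ matrix such that the entries of $\sqrt n\,G$ are i.i.d.\ and sub-Gaussian, with mean zero and variance one. Our measurement matrix is
\begin{equation}\label{eq:gains}
A=GW,\qquad W={\rm diag}(U_1^\Lambda,\dots,U_N^\Lambda),
\end{equation}
where the $U_i$ are uniform on $[\gamma,1]$, independent of each other and of $G$. The exponent $\Lambda>0$ is a design parameter. The decoder knows $G$ and $W$. The letters $K$ and $c$ denote large and small positive constants. They depend only on the sub-Gaussian norm and may change from line to line.

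\subsection{Phase Transitions}

For i.i.d.\ Gaussian matrices, state evolution was proved in \cite{BM}. Its agreement with the polytope transition of Donoho and Tanner, and its universality, were proved in \cite{BLM}. Finite-sample versions allow a growing number of iterations \cite{RV18,LW}. Other scalar nonlinearities raise the distribution-free transition somewhat \cite{DJoM}, but it still tends to zero with $\delta$.

The information-theoretic transition is $\rho=1$ \cite{WV}. Following \cite{KMSSZ}, Donoho, Javanmard and Montanari \cite{DJM} proved that AMP attains it with spatially coupled matrices. They point out that their result is asymptotic, that it needs the signal distribution, and that its stability constant depends on that distribution. The universal decoders of \cite{JP} need no prior, but they solve a combinatorial problem.

A phase transition determines $n$ only up to a factor $1+o(1)$. At finite size, $k+1$ measurements suffice for exhaustive search and $2k$ suffice for Prony's method \cite[Ch.~2]{FR}. Neither statement includes stability. For decoders that amplify errors by at most $C$, Price and Woodruff \cite{PW} proved $n=\Omega(k\log(N/k)/\log C)$, with an upper bound larger by a factor $O(\log^*k)$. These bounds do not distinguish $n=k+1$ from $n=2k$. Our subject is the dependence on $m$.

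\subsection{Message Passing Algorithm}

We estimate $u=Wx_0$ by iterates $u^t$ and report $x^t=W^{-1}u^t$. Let $\eta(v;\theta)=v\,\ind(|v|>\theta)$ be hard thresholding. With constants $\alpha,\mu,K_2$ to be fixed in Section~\ref{sec:details}, put
\[
\lambda^2=\frac\ell\alpha,\qquad \tau=\Big\lceil\frac{K_2}{\gamma}\log\frac2\gamma\Big\rceil,\qquad
\sigma_r=2^{2-r}(\|y\|+\eps),\qquad \theta_r=\frac{\lambda\sigma_r}{\sqrt n}.
\]
Start from $u^0=0$. \emph{Stage} $r\ge0$ consists of the times $r\tau\le t<(r+1)\tau$. Its active set $T_r$ is the support of $u^{r\tau}$. During this stage,
\begin{align}
z^t&=y-Gu^t+\frac{|T_r|}{n}\,z^{t-1},\label{eq:z}\\
u^{t+1}&=\begin{cases}(u^t+\mu G^*z^t)_{T_r}&\text{if }t+1<(r+1)\tau,\\
\eta(u^t+G^*z^t;\theta_{r+1})&\text{if }t+1=(r+1)\tau.\end{cases}\label{eq:u}
\end{align}
Here $v_T$ is $v$ with its entries outside $T$ set to zero. The last term of \eqref{eq:z} is omitted at $t=r\tau$. At the first $r$ with $\sigma_r<K_2\gamma^{-2}\eps$, the algorithm stops and keeps $u^{r\tau}$ from then on.

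This differs from \eqref{eq:amp} in three ways: the threshold is hard, the step is damped, and the active set is revised once every $\tau$ steps. Each iteration still costs one multiplication by $G$ and one by $G^*$.

\subsection{Heuristics and State Evolution}

This subsection is motivation only. With the active set frozen at $T$, state evolution sends an effective noise variance $V$ to $(|T|V+\|u_{T^c}\|^2)/n$. The fixed point is $\|u_{T^c}\|^2/(n-|T|)$. Define
\[
S(\theta)=\{i:|u_i|>\theta\},\qquad d(\theta)=n-|S(\theta)|.
\]
Once $S(\theta)$ has been found, $d(\theta)$ dimensions are still free. The entries just below $\theta$ should be visible if the energy of the entries not yet found is small compared with $d(\theta)\theta^2/\ell$.

New entries must therefore arrive more and more slowly as the free dimensions are used up. The power law \eqref{eq:gains} arranges this for every $x_0$. On average, at most $\E d(\theta)/\Lambda$ entries arrive per unit of $\log\theta$.

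\subsection{Convergence with Few Spare Measurements}

\begin{theorem}\label{th:amp}
Let $\Lambda\ge K\ell$ and let $x_0$ be $k$-sparse. With probability at least $1-K\ell\,e^{-cm/\ell}$, the following holds for all $\eps\ge0$, all $\|\mathsf e\|\le\eps$ and all $t\ge0$:
\[
\|x^t-x_0\|\le K\gamma^{-\Lambda-3}\big(e^{-bt}\|x_0\|+\eps\big),\qquad b=\frac{c\,(1-\rho)}{\log\frac{2}{1-\rho}} .
\]
\end{theorem}

The probability tends to one as $N\to\infty$ if $m\ge\log^2N$. No relation between $k$ and $N$ is needed. For smaller $m$ we end with \emph{forward selection}, which repeatedly adds the column that most reduces the least squares residual.

\begin{theorem}\label{th:one}
Let $n=k+1$, let $G$ be Gaussian, and let $x_0$ be $k$-sparse. With probability at least $1-K\Lambda^{-1}\log^2N-K/N$, the following holds for all $\eps>0$ and all $\|\mathsf e\|\le\eps$. The iteration \eqref{eq:z}--\eqref{eq:u}, followed by $O(\log N)$ steps of forward selection, returns $\hat x$ with
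\[
\|\hat x-x_0\|\le N^Kn^{\Lambda}\eps .
\]
It uses $O\big(n^2N\log n\,\log(2+\|y\|/\eps)\big)$ arithmetic operations.
\end{theorem}

Taking $\Lambda$ to be a large multiple of $\log^2N$ gives, for large $N$, success probability $0.99$ with a loss of $O(\log^2N\log n)$ bits. Without noise, letting $\eps\to0$ recovers $x_0$ exactly. With $k$ measurements, no scheme recovers every $k$-sparse signal with a probability bounded below by a constant larger than $1/2$; see the end of the Appendix. To our knowledge, no polynomial-time decoder for arbitrary real amplitudes was known at $n=k+1$.

\subsection{Optimizing the Noise Amplification}

Both theorems amplify errors by a large factor when $m$ is small. Such a loss is unavoidable.

\begin{definition}
A \emph{scheme} is a random pair consisting of an $n\times N$ matrix $A$ and a decoder. It has \emph{amplification} $C$ if the following holds for every $\eps>0$ and every $x$ within distance $\eps$ of a $k$-sparse vector. Given $Ax$ and $\eps$, the decoder returns $\hat x$ such that $\|\hat x-x\|\le C\eps$ with probability at least $1/2$. Let $C^*(N,k,n)$ be the infimum of such $C$ over all schemes.
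\end{definition}

\begin{theorem}\label{th:opt}
There are absolute constants $c,K,K_*>0$ such that, whenever $N\ge2k$ and $1\le m\le k/K_*$,
\[
c\,\log\frac Nm\,\log\frac nm\ \le\ \log C^*(N,k,n)\ \le\ K\log\frac Nm\,\log\frac nm .
\]
For $m\ge\log^2N$, the upper bound is attained by the algorithm of Theorem~\ref{th:amp}.
\end{theorem}

At $n=k+1$ this gives $\log C^*\asymp\log N\log k$. For fixed $\delta\le1/2$ and $\rho\uparrow1$ it gives
\[
C^*=\exp\Big\{\Theta\Big(\log^2\frac1{1-\rho}\Big)\Big\}.
\]
So the worst-case sensitivity of every scheme diverges faster than any power of the distance to the transition.

\section{Details About the Iteration}\label{sec:details}

This section proves Theorem~\ref{th:amp}. The other two theorems are proved in the Appendix.

Let $G_T$ be the submatrix with columns in $T$, and let $\varsigma_{\min}(G_T)$ be its least singular value. Its pseudo-inverse is $G_T^+$, with output padded by zeros. Let $\Pi_T$ be the projection onto the orthogonal complement of the range of $G_T$. Put $s(\theta)=d(\theta)/\lambda^2$, and note that $d(\theta)\ge m$. Throughout, $D$ is a number with $D\ge256\lambda^2$, and $\alpha\le1/4$.

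\subsection{The Gains Spread Every Signal}

For $i$ in the support of $x_0$ let $p_i(\theta)=\prob\{|u_i|\le\theta\}$, and let $P(\theta)=\sum_ip_i(\theta)$. The function $p_i$ equals $\big((\theta/|x_0(i)|)^{1/\Lambda}-\gamma\big)/(1-\gamma)$, clipped to $[0,1]$. Since $\gamma/(1-\gamma)=m/k$, we have almost everywhere
\begin{equation}\label{eq:density}
\theta\,p_i'(\theta)\le\frac1\Lambda\Big(p_i(\theta)+\frac mk\Big).
\end{equation}
Also, for every $f\ge0$,
\begin{equation}\label{eq:sum}
\sum_i\E f\big(P(|u_i|)\big)=\int f(P(\theta))\,\de P(\theta)\le\int_0^\infty f(x)\,\de x .
\end{equation}
We say that $u$ is \emph{spread at} $\theta$ if
\[
\sum_{i:\,|u_i|\le\theta}u_i^2\le\frac{s(\theta)\,\theta^2}{64}.
\]

\begin{lemma}\label{le:spread}
Let $\beta=1/(256\lambda^2)$, and suppose that $z=\beta\Lambda/2\ge e$. With probability at least $1-(4/\beta)z^{-\beta D}$, the vector $u$ is spread at every $\theta$ with $d(\theta)\ge D$.
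\end{lemma}

\begin{proof}
Suppose the property fails at $\theta$. Then it also fails at the largest $|u_i|$ not exceeding $\theta$, where $d$ has the same value. So fix $i$ in the support and condition on $|u_i|=\theta$. For the other support indices $j$ put $B_j=\ind(|u_j|\le\theta)$ and $q_j=B_ju_j^2/\theta^2$. Let $Q=\sum_jq_j$ and $d=d(\theta)$.

Failure means that $1+Q>4\beta d$ and $d\ge D$. As $\beta D\ge1$, this forces $Q\ge\beta D+\beta d$. Moreover $d\ge m+\sum_jB_j$. The conditional probability of failure is therefore at most
\[
z^{-\beta D}e^{-\beta m}\prod_{j\ne i}\E\big[z^{q_j}e^{-\beta B_j}\big].
\]
By convexity, $z^{q_j}e^{-\beta B_j}\le1+zq_j-\beta B_j/2$. By \eqref{eq:density}, $\E q_j\le(p_j(\theta)+m/k)/(2\Lambda)$. So the $j$th factor is at most $\exp\{\frac\beta4(m/k-p_j(\theta))\}$. As $m\ge1$, the whole expression is at most $z^{-\beta D}e^{-\beta P(\theta)/4}$. Now sum over $i$ using \eqref{eq:sum}.
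\end{proof}

\subsection{Uniform Bounds for the Matrix}

We now condition on $W$, so that $u$ is fixed. We use two results of Rudelson and Vershynin.

First, let $\xi$ have independent sub-Gaussian entries of mean zero and variance one, and let $\Pi$ be a fixed orthogonal projection of rank $\nu$. The Hanson--Wright inequality \cite{RV13} gives
\begin{equation}\label{eq:hw}
\prob\big\{\big|\|\Pi\xi\|^2-\nu\big|>x\nu\big\}\le2e^{-c\nu\min(x,x^2)} .
\end{equation}
Second, for a fixed set $T$ with $1\le|T|\le n$, \cite[Theorem 1.1]{RV09} gives
\begin{equation}\label{eq:rv}
\prob\Big\{\varsigma_{\min}(G_T)\le x\Big(1-\sqrt{(|T|-1)/n}\Big)\Big\}\le(Kx)^{n-|T|+1}+e^{-cn}.
\end{equation}

\begin{lemma}\label{le:matrix}
There are constants $\alpha,K_0,c_0$ such that the following holds with probability at least $1-Ke^{-cD}$. Let $d(\theta)\ge D$, $|T\triangle S(\theta)|\le2s(\theta)$, $F\subseteq T^c$ and $|F|\le s(\theta)$. Then:
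\begin{enumerate}
\item[(a)] $\|Gp\|\le K_0\|p\|$ for all $p\in\reals^{T\cup F}+\reals u$;
\item[(b)] $\varsigma_{\min}(G_T)\ge c_0(1-|T|/n)$, if $T\neq\emptyset$;
\item[(c)] for all $p,q\in\reals^F+\reals u_{T^c}$,
\[
\Big|\frac{n}{n-|T|}\<Gp,\Pi_TGq\>-\<p,q\>\Big|\le\frac{\|p\|\,\|q\|}{64}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $S(\theta)$, $T$ and $F$, and write $d,s$ for $d(\theta),s(\theta)$. Then $n-|T|\ge d/2$. For a fixed unit vector $p$, the entries of $\sqrt n\,Gp$ are independent and sub-Gaussian, with variance one.

The subspace in (a) has dimension at most $n+1$. So \eqref{eq:hw} and a $\frac12$-net give (a) outside an event of probability $Ke^{-n}$, if $K_0$ is large. By \eqref{eq:rv}, (b) fails with probability at most $2e^{-cd}$, if $c_0$ is small.

For (c), condition on a matrix $G_T$ satisfying (b). Then $\Pi_T$ has rank $n-|T|$, and it is independent of $Gp$ whenever $p$ vanishes on $T$. Apply \eqref{eq:hw} on a $\frac14$-net of the unit sphere of the subspace. This shows that (c) fails with probability at most $2\cdot9^{2s+1}e^{-cd}$. None of these constants depends on $\alpha$.

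The number of pairs $(T,F)$ is at most $(eN/s)^{3s}$. Since $s=\alpha d/\ell$ and $d\ge m$,
\[
3s\log\frac{eN}{s}\le\frac{3\alpha d}{\ell}\Big(\ell+\log\frac\ell\alpha\Big)\le3\alpha\Big(2+\log\frac1\alpha\Big)d .
\]
For small $\alpha$, the union bound for one set $S(\theta)$ is thus $Ke^{-cd}$. Distinct sets $S(\theta)$ have distinct values of $d$. Summing over $d\ge D$ finishes the proof.
\end{proof}

Fix these constants, and put $\mu=K_0^{-2}$. If the active set is frozen at $T$ and there is no noise, the value of $u^t+G^*z^t$ at the fixed point is
\[
v^T=G_T^+Gu+\frac{n}{n-|T|}\,G^*\Pi_TGu .
\]
The factor $n/(n-|T|)$ is produced by the memory term in \eqref{eq:z}.

\begin{lemma}\label{le:cavity}
On the event of Lemma~\ref{le:matrix}, let $d(\theta)\ge D$ and $|T\triangle S(\theta)|\le s(\theta)$. Then $\|(v^T-u)_F\|\le\frac3{64}\|u_{T^c}\|$ for every set $F$ with $|F|\le s(\theta)$.
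\end{lemma}

\begin{proof}
Put $a=u_{T^c}$. Outside $T$ we have $v^T-u=\frac n{n-|T|}G^*\Pi_TGa-a$. By (c), its norm on $F\setminus T$ is at most $\|a\|/64$.

On $T$ we have $v^T-u=G_T^+Ga$. Let $p$ be the restriction of this vector to $F\cap T$, and let $T'=T\setminus F$. Then $\Pi_{T'}Ga=\Pi_{T'}Gp+\Pi_TGa$. Taking the inner product with $Gp$ gives
\[
\<Gp,\Pi_{T'}Gp\>=\<Gp,\Pi_{T'}Ga\>.
\]
The vectors $p$ and $a$ are orthogonal, and both lie in $\reals^{F\cap T}+\reals u_{(T')^c}$. So (c), applied to the pair $(T',F\cap T)$, gives $63\|p\|\le\|a\|$.
\end{proof}

\subsection{One Stage of the Algorithm}

Let $K_1=4K_0/c_0+2$. We denote by $\mathcal I_r$ the three inequalities
\[
|T_r\triangle S(\theta_r)|\le s(\theta_r),\qquad
\|u_{T_r^c}\|\le\theta_r\sqrt{s(\theta_r)},\qquad
\|u^{r\tau}-u\|\le\frac{K_1\sigma_r}{\gamma}.
\]
Note that
\begin{equation}\label{eq:scale}
\theta_r\sqrt{s(\theta_r)}=\sigma_r\sqrt{d(\theta_r)/n}\ \in\ [\sqrt\gamma\,\sigma_r,\ \sigma_r].
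\end{equation}
Suppose that $\sigma_0>0$ and $\sigma_0\ge2\|u\|$. Then $|S(\theta_0)|\le n/(4\lambda^2)$ and $d(\theta_0)\ge n/2$. Since $T_0=\emptyset$, it follows that $\mathcal I_0$ holds.

\begin{proposition}\label{pr:stage}
If $K_2$ is large enough, the following holds on the event of Lemma~\ref{le:matrix}. Suppose that $\mathcal I_r$ holds, that $d(\theta_r)\ge D$, that $u$ is spread at $\theta_r$, and that $\sigma_r\ge K_2\gamma^{-2}\|\mathsf e\|$. Then $\mathcal I_{r+1}$ holds, and $\|u^t-u\|\le K\gamma^{-2}\sigma_r$ throughout stage $r$.
\end{proposition}

\begin{proof}
Write $T,\theta,\sigma,s$ for $T_r,\theta_r,\sigma_r,s(\theta_r)$, and put $\omega=|T|/n$. Then $1-\omega\ge\gamma/2$. In this proof $K$ and $c$ do not depend on $K_2$.

\emph{The linear steps.} These steps have the fixed point $\bar u=G_T^+y$, $\bar z=\Pi_Ty/(1-\omega)$. By (a), (b) and $\mathcal I_r$, each of $\|\bar u-u\|$, $\|\bar z\|$ and $\|u^{r\tau}-\bar u\|$ is at most $K\sigma/\gamma$.

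Expand $(u^t-\bar u,\,z^{t-1}-\bar z)$ in the singular vectors of $G_T$. The part of the second vector orthogonal to the range of $G_T$ is multiplied by $\omega$ at each step. The pair of coordinates belonging to a singular value $\varsigma$ is multiplied by
\[
\begin{pmatrix}1-\mu\varsigma^2&\mu\varsigma\omega\\-\varsigma&\omega\end{pmatrix}.
\]
This matrix has determinant $\omega$ and trace $1+\omega-\mu\varsigma^2\ge0$. Nonreal eigenvalues have modulus $\sqrt\omega\le1-\gamma/4$. Real eigenvalues $\zeta_1,\zeta_2$ are nonnegative, with $\zeta_1\zeta_2<1$ and $(1-\zeta_1)(1-\zeta_2)=\mu\varsigma^2$. They therefore lie in $[0,1)$, and (b) gives
\[
1-\zeta_i\ge\frac{\mu\varsigma^2}{1-\omega+\mu\varsigma^2}\ge c\gamma .
\]
The entries of the matrix are bounded. By Schur triangularization, its $j$th power has norm at most $K(j+1)e^{-c\gamma j}\le K/\gamma$. This proves the bound within the stage.

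Let $v=u^t+G^*z^t$ at the last time $t$ of the stage. For $|F|\le s$, (a) and (b) give
\begin{equation}\label{eq:near}
\|(v-v^T)_{T\cup F}\|\le\frac K\gamma\big(\tau e^{-c\gamma\tau}\sigma+\|\mathsf e\|\big)\le\frac{\sqrt\gamma\,\sigma}{64},
\end{equation}
once $K_2$ is large. Put $\xi=v-u$. By \eqref{eq:scale}, \eqref{eq:near} and Lemma~\ref{le:cavity},
\begin{equation}\label{eq:xi}
\|\xi_F\|\le\theta\sqrt s/16\qquad\text{whenever }|F|\le s.
\end{equation}

\emph{The thresholding step.} Let $F_*=\{i:|\xi_i|>\theta/4\}$. Since $\lfloor s\rfloor\ge s/2$, a subset of $F_*$ of size $\lfloor s\rfloor$ would violate \eqref{eq:xi}. So \eqref{eq:xi} applies to $F_*$ itself, and $|F_*|\le s/16$.

Because $u$ is spread at $\theta$, at most $s/4$ indices satisfy $\theta/4<|u_i|\le\theta$. In particular $s'=s(\theta/2)\ge3s/4$. The new active set is $T'=\{i:|v_i|>\theta/2\}$. Every index of $T'\triangle S(\theta/2)$ lies in $F_*$ or satisfies $\theta/4<|u_i|\le\theta$. Hence
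\[
|T'\triangle S(\theta/2)|\le s/2\le s'.
\]
If $i\notin T'$ and $|u_i|>\theta$, then $|u_i|\le2|\xi_i|$ and $i\in F_*$. Hence
\[
\|u_{(T')^c}\|\le\frac{\theta\sqrt s}8+2\|\xi_{F_*}\|\le\frac{\theta\sqrt s}4\le\frac\theta2\sqrt{s'} .
\]
Finally, $u^{(r+1)\tau}-u=\xi_{T'}-u_{(T')^c}$. The set $T'\setminus T$ has at most $2s$ elements, so it is covered by four sets of size at most $s$. Thus $\|\xi_{T'\setminus T}\|\le\sigma/8$. Also
\[
\|\xi_T\|\le\|G_T^+Gu_{T^c}\|+\frac\sigma{64}\le\frac{2K_0\sigma}{c_0\gamma}+\frac\sigma{64}.
\]
The three terms add up to at most $K_1\sigma/(2\gamma)$. This completes $\mathcal I_{r+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:amp}]
We may assume $m\ge256\lambda^2$, since otherwise the probability bound is vacuous. Apply Lemmas~\ref{le:spread} and~\ref{le:matrix} with $D=m$. By \eqref{eq:hw}, we also have $\|u\|/2\le\|Gu\|\le2\|u\|$ outside an event of probability $Ke^{-cn}$. The total failure probability is at most $K\ell e^{-cm/\ell}$.

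On the remaining event, $2\|u\|\le\sigma_0\le8(\|u\|+\eps)$. The case $\sigma_0=0$ is trivial. Otherwise $\mathcal I_0$ holds, and Proposition~\ref{pr:stage} applies to every stage that is run. During stage $r$ we get $\|u^t-u\|\le K\gamma^{-2}2^{-r}\sigma_0$. If the algorithm stops, its error from then on is at most $K_1K_2\gamma^{-3}\eps$. To conclude, use $r>t/\tau-1$, $\|u\|\le\|x_0\|$ and $\|W^{-1}\|\le\gamma^{-\Lambda}$.
\end{proof}

\section{Discussion}

\subsection{Relation with Instance Optimality}

In the usual $\ell_2/\ell_2$ guarantee, the decoder is not told the distance $\eps_*$ from $x$ to the $k$-sparse vectors. Theorem~\ref{th:opt} holds for that guarantee as well. The lower bound carries over directly.

For the upper bound, our good events do not depend on $\eps$, so Lepski's method \cite{Lep} applies. Run the decoder for every $\eps\in2^{\mathbb Z}$. Intersect the closed balls of radius $C\eps$ about its outputs, in decreasing order of $\eps$, for as long as the intersection is nonempty. Every ball with $\eps\ge\eps_*$ contains $x$. So any point of the final intersection is within $4C\eps_*$ of $x$.

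\subsection{Other Algorithms and Earlier Ideas}

Unequal powers are a standard aid to successive cancellation. They are used with AMP for sparse superposition codes in \cite{RGV} and for nonuniformly sparse signals in \cite{ZD}. Wipf and Rao \cite{WR} observed that widely separated amplitudes make sparse recovery easier. Rescaling coordinates by powers of uniform variables appears in precision sampling \cite{AKO}.

The closest precedent for Theorem~\ref{th:one} is due to Fletcher, Rangan and Goyal \cite{FRG}. They analyze a greedy detector for signals whose magnitudes follow a prescribed geometric profile in a known order. With $m$ spare measurements, their sufficient condition asks for a signal-to-noise ratio whose logarithm is of order $(k/m)\log N$. The power law \eqref{eq:gains} replaces $k/m$ by logarithmic factors, and it works for arbitrary amplitudes.

Alternating least squares with thresholding goes back to stagewise orthogonal matching pursuit \cite{StOMP} and hard thresholding pursuit \cite{HTP}. Our linear steps are Polyak's heavy ball method \cite{Pol}. The lower bound starts from the Gaussian channel reduction of \cite{PW}. It then charges the channel for the dimensions occupied by entries already found, and it uses the blowing-up method of \cite{AGK} to allow a constant failure probability.

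\subsection{Universality and Limits}

Theorem~\ref{th:amp} holds for every sub-Gaussian $G$, including random signs. Theorem~\ref{th:one} is proved only for Gaussian $G$. Both use the gains, so they do not move the transition for matrices with i.i.d.\ entries. They hold for each fixed signal, not for all signals at once. We have not treated the box-constrained problem of \cite{DMM}.

Two questions remain open. We have not determined the constant in Theorem~\ref{th:opt}. For $m<\log^2N$, our decoder of optimal order is not efficient, and at $m=1$ the efficient one loses a factor $\log N$ in $\log C$.

\appendix

\subsection{Notation and Gaussian Estimates}

In the next two subsections $G$ is Gaussian. For $1\le d\le n$, let $u_{[d]}$ be the $(n-d+1)$th largest of the numbers $|u_i|$. Let $S_d$ be the set of indices of the $n-d$ largest, with ties broken by index. Then
\[
u_{[d]}=\max_{i\notin S_d}|u_i|,\qquad u_{[m]}=0,\qquad u_{[d]}\le\theta\iff d(\theta)\ge d .
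\]
For $d>n$ put $S_d=\emptyset$ and $u_{[d]}=\infty$. Write $\res(T)=\|\Pi_Ty\|$. This differs from $\|\Pi_TGu\|$ by at most $\eps$.

Condition on $W$, and fix $T$ with $\nu=n-|T|\ge1$. Then $\|\Pi_TGu\|$ is distributed as $\|u_{T^c}\|\chi_\nu/\sqrt n$. Also $\|G_T^+\|^2\le\sum_{i\in T}\|\Pi_{T\setminus\{i\}}G_{\{i\}}\|^{-2}$, and each of these distances is distributed as $\chi_{\nu+1}/\sqrt n$. For $x\ge1$, Chernoff's bound gives
\begin{equation}\label{eq:chi}
\prob\{\chi_\nu\le\sqrt\nu/x\}\le(2/x)^\nu,\qquad\prob\{\chi_\nu\ge x\sqrt\nu\}\le(2/x)^\nu .
\end{equation}
Since $\E\|G\|_F^2=N$, we have $\|G\|\le N$ with probability at least $1-1/N$. We work on this event. On it,
\begin{equation}\label{eq:ls}
\|G_T^+y-u\|\le\|u_{T^c}\|+\|G_T^+\|\big(N\|u_{T^c}\|+\eps\big).
\end{equation}

\subsection{Proof of Theorem~\ref{th:one}}

Here $m=1$, $\gamma=1/n$ and $\ell=\log(eN)$. Let $D=\lceil K_3\ell\rceil$ for a large constant $K_3$. We may assume that $N$ and $\Lambda/\ell^2$ are large.

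\subsubsection{The algorithm}
If $n<8D$, put $T=\emptyset$. Otherwise run stages of \eqref{eq:z}--\eqref{eq:u} as long as $n-|T_r|\ge2D$. If the stopping rule is met first, return $W^{-1}u^{r\tau}$. If not, let $T$ index the $n-8D+1$ entries of $u^{r\tau}$ of largest magnitude.

Then, while $\res(T)>N^{10}\eps$ and $|T|<k$, add to $T$ the index $i$ that minimizes $\res(T\cup\{i\})$. Return $W^{-1}G_T^+y$.

There are $O(\log(2+\|y\|/\eps))$ stages, each of $O(n\log n)$ iterations. Forward selection takes fewer than $8D$ steps, and costs $O(n^2N)$ in all by Gram--Schmidt. This gives the operation count.

\subsubsection{The smallest entries are separated}
We claim that, with probability at least $1-K\ell^2/\Lambda$,
\begin{equation}\label{eq:gap}
u_{[d]}\ge16N^{8/(d-1)}\,u_{[d-1]}\qquad\text{for }2\le d\le\min(8D,n).
\end{equation}
For distinct support indices $i,i'$, let $J$ count the other support indices $j$ with $|u_j|\le|u_i|$. If \eqref{eq:gap} fails, then some pair has $J+1\le8D$ and $0\le\log|u_i/u_{i'}|\le K\ell/(J+1)$.

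Condition on $|u_i|=\theta$, and write $P=P(\theta)$. The variable $u_{i'}$ is independent of $J$. By \eqref{eq:density}, the probability for this pair is at most
\[
\frac{K\ell}{\Lambda}\Big(p_{i'}(\theta)+\frac1k\Big)\,\E\,\frac{\ind(J+1\le8D)}{J+1}.
\]
The variable $J$ is a sum of independent indicators, with mean at least $P-2$. With $x=e^{-1/(8D)}$, the last expectation is at most
\[
e\int_0^x\E\,w^J\,\de w\le e^4\int_0^xe^{-(1-w)(P+1)}\,\de w\le\frac{e^4\,e^{-P/(16D)}}{P+1}.
\]
Summing over $i'$ cancels the denominator. Summing over $i$ by \eqref{eq:sum} gives $K\ell D/\Lambda$, which proves the claim.

\subsubsection{The message passing phase}
Let $n\ge8D$. The event of Lemma~\ref{le:spread} fails with probability at most $8/(\beta^2\Lambda)\le K\ell^2/\Lambda$. The event of Lemma~\ref{le:matrix} and the bound $\|Gu\|\ge\|u\|/2$ fail with probability at most $K/N$, if $K_3$ is large. We work on these events and on \eqref{eq:gap}.

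Under $\mathcal I_r$ we have $d(\theta_r)/2\le n-|T_r|\le2d(\theta_r)$. So every stage that is run has $d(\theta_r)\ge D$, and Proposition~\ref{pr:stage} carries $\mathcal I_r$ through the phase. If the stopping rule ends the phase, then $\|u^{r\tau}-u\|\le Kn^3\eps$, which suffices.

Otherwise the phase ends with $d(\theta_r)<4D$. Then $u_{[4D]}>\theta_r$, and \eqref{eq:gap} gives $u_{[8D]}\ge16^{4D}\theta_r$. On the other hand,
\[
\|u^{r\tau}-u\|\le K_1n^{3/2}\theta_r\le u_{[8D]}/4 .
\]
Since $u_{[8D-1]}\le u_{[8D]}/16$, the selected set is exactly $S_{8D-1}$. When $n<8D$ we start from $S_n=\emptyset$. In both cases forward selection starts from a set $S_d$ with $d<8D$.

\subsubsection{The greedy phase}
Put $x_\nu=2N^{4/\nu}$. Consider the sets $T$ of the form $S_d$ or $S_d\cup\{i\}$ with $\nu=n-|T|\ge1$. By \eqref{eq:chi}, with probability at least $1-K/N$, all of them satisfy
\begin{equation}\label{eq:two}
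x_\nu^{-1}\|u_{T^c}\|\le\sqrt{n/\nu}\,\|\Pi_TGu\|\le x_\nu\|u_{T^c}\|,
\end{equation}
and also $\|G_{S_1}^+\|\le N^K$. By \eqref{eq:gap}, $\|u_{S_d^c}\|\le2u_{[d]}$ for $d\le\min(8D,n)$.

Suppose that $T=S_d$ and $\res(T)>N^{10}\eps$. Then $u_{[d]}\ge N^8\eps$, and so $d\ge2$. Put $\nu=d-1$ and $h=\sqrt{\nu/n}\,u_{[d]}/x_\nu$. Then $h>4\eps$. The factor in \eqref{eq:gap} equals $4x_\nu^2$, so \eqref{eq:two} gives $\res(S_{d-1})\le h/2+\eps$. Any other added index leaves an entry of size $u_{[d]}$ outside the set, and so gives a residual of at least $h-\eps$. The algorithm therefore moves to $S_{d-1}$.

Since $\res(S_1)\le\eps$, it ends at some $T=S_d\subseteq S_1$ with $\res(T)\le N^{10}\eps$. Now \eqref{eq:two} and \eqref{eq:ls} give $\|G_T^+y-u\|\le N^K\eps$. Finally, $\|W^{-1}\|\le n^\Lambda$. \qed

\subsection{The Upper Bound in Theorem~\ref{th:opt}}

Let $x_0$ be $k$-sparse with $\|x-x_0\|\le\eps$, and put $\mathsf e=A(x-x_0)$. By \eqref{eq:hw}, $\|\mathsf e\|\le2\|x-x_0\|$ with probability at least $1-2e^{-cn}$. So it is enough to treat a sparse signal with noise, after doubling $\eps$. The numbers $n$, $N$ and $n/m$ are large when $K_*$ is large. For $m\ge\log^2N$, Theorem~\ref{th:amp} with $\Lambda=K\ell$ gives the bound.

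For $m<\log^2N$ we have $\log N\le2\log(N/m)$. It then suffices to take $\Lambda=O(\log N)$ and to estimate $u$ within $N^K\eps$, with probability at least $2/3$. Let $L\ge8$ be a large constant integer, and define $\Lambda$ by $2^\Lambda=N^{12L}$.

\subsubsection{Separation on average}
With probability at least $9/10$,
\begin{equation}\label{eq:coarse}
u_{[Ld]}\ge N^{12L}u_{[d]}\qquad\text{for }1\le d\le n.
\end{equation}
To see this, let $\bar d(\theta)=\E d(\theta)$. This function is continuous, and it increases from $n-\|x_0\|_0$ to $n$. By \eqref{eq:density}, $\theta\bar d'(\theta)\le\bar d(\theta)/\Lambda$. Hence $\bar d(2^\Lambda\theta)\le2\bar d(\theta)$.

The inequality \eqref{eq:coarse} is trivial if $d\le n-\|x_0\|_0$ or $Ld>n$. Otherwise choose $\theta$ with $\bar d(\theta)=Ld/4$. By Chernoff's bound, $d(\theta)\ge d$ and $d(2^\Lambda\theta)<Ld$ outside an event of probability $2e^{-cLd}$. These inequalities say that $u_{[d]}\le\theta$ and $u_{[Ld]}>2^\Lambda\theta$. Now sum over $d$.

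\subsubsection{Sets near $S_d$}
Let $\mathcal F_d$ be the family of sets $T$ with $|T|=n-d$ and $|S_d\setminus T|\le4Ld$. It has at most $N^{9Ld}$ members. Apply \eqref{eq:chi} with $x=N^{10L}$. With probability at least $1-(n+1)\sum_{d\ge1}(2N^{-L})^d\ge9/10$, every member of every $\mathcal F_d$ satisfies
\begin{equation}\label{eq:family}
\|\Pi_TGu\|\ge N^{-11L}\|u_{T^c}\|,\qquad\|G_T^+\|\le N^{11L}.
\end{equation}

\subsubsection{The decoder}
Start from $T=\emptyset$ and $d=n$. Put $d'=\max(m,\lceil d/2\rceil)$. Let $T'$ minimize $\res(T')$ subject to $|T'|=n-d'$ and $|T\setminus T'|\le Ld$. If $\res(T')\le3\eps$ or $d'=m$, return $G_{T'}^+y$. Otherwise repeat with $(T',d')$ in place of $(T,d)$.

We show that $T\supseteq S_{Ld}$ at the start of every round. This is true initially. Given it, $S_{d'}$ is feasible, and every feasible set lies in $\mathcal F_{d'}$. Hence
\[
N^{-11L}\|u_{(T')^c}\|-\eps\le\res(T')\le N^{3/2}u_{[d']}+\eps .
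\]
If $\res(T')>3\eps$, then $2\eps<N^{3/2}u_{[d']}$. So $d'>m$, and $\|u_{(T')^c}\|<N^{12L}u_{[d']}$. By \eqref{eq:coarse}, $T'\supseteq S_{Ld'}$, as required.

The decoder therefore ends with $\res(T')\le3\eps$, and then $\|u_{(T')^c}\|\le4N^{11L}\eps$. By \eqref{eq:ls} and \eqref{eq:family}, its error is at most $N^K\eps$. \qed

\subsection{The Lower Bound in Theorem~\ref{th:opt}}

Consider any scheme with amplification $C$. Put
\[
j=\lceil\sqrt{km}\rceil,\qquad M=\Big\lfloor\frac N{2j}\Big\rfloor,\qquad \kappa=\Big(\frac mj\Big)^{1/4}.
\]
The constants $K$ below do not depend on $K_*$. When $K_*$ is large, so are $j$, $M$ and $1/\kappa$, and
\begin{equation}\label{eq:sizes}
\begin{gathered}
N\le4jM,\qquad\kappa\ge\max(2M^{-1/2},\,j^{-1/4}),\\
\log M\ge\tfrac13\log(N/m),\qquad\log(1/\kappa)\ge\tfrac19\log(n/m).
\end{gathered}
\end{equation}
We may assume $\log C\le\log M\log j$, since otherwise there is nothing to prove.

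Choose a set $J_0$ of $k-j$ coordinates, and $j$ disjoint blocks of $M$ further coordinates. Let $X$ have one nonzero entry in each block. In block $r$, its position $I_r$ is uniform and its value $g_r$ is standard normal, all independently. Write $I=(I_1,\dots,I_j)$. Entropy is denoted by $H$ and mutual information by $\mathsf I$.

\subsubsection{Large entries use up $k-j$ measurements}
Let $X_0$ have independent $\mathsf N(0,\beta^2)$ entries on $J_0$, and let $\zeta$ be standard normal in $\reals^N$. Define $\eps$ and $\varsigma$ by
\[
(C+1)\eps=\kappa^{3/2}\sqrt j,\qquad\eps=2\varsigma\sqrt N .
\]
Give the scheme the input $x=X_0+X+\varsigma\zeta$. We have $\varsigma\|\zeta\|\le\eps$ with probability at least $0.99$. Hence $\|\hat x-X_0-X\|^2\le\kappa^3j$ with probability at least $0.49$.

Let $\beta\to\infty$ along the integers. By the reverse Fatou lemma, we can fix a realization of the scheme for which the upper limit of this probability is at least $0.49$. Its submatrix $A_{J_0}$ is injective. Otherwise the component of $X_0$ along a kernel vector would be independent of the data, and the probability would tend to zero.

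Let $\Pi$ be the projection onto the orthogonal complement of the range of $A_{J_0}$. It has rank $j+m$. We can write
\[
Ax=\Pi A(X+\varsigma\zeta)+A(X_0+h),
\]
where $h$ is supported on $J_0$ and depends only on $(X,\zeta)$. For fixed $h$, the total variation distance between $X_0+h$ and $X_0$ tends to zero. So, for large $\beta$, the data can be simulated from $\Pi A(X+\varsigma\zeta)$ with arbitrarily small error.

Let $B$ have $j+m$ orthonormal rows whose span contains the rows of $\Pi A$. For $s>0$ put $Y_s=\sqrt s\,BX+Z$, with $Z$ standard normal. Discarding the coordinates of $\hat x$ in $J_0$, we obtain a randomized estimator $\hat X$, based on $Y_{s_*}$, such that
\begin{equation}\label{eq:est}
\prob\{\|\hat X-X\|^2\le\kappa^3j\}\ge0.48,\qquad s_*=\varsigma^{-2}\le16(C+1)^2M\kappa^{-3}.
\end{equation}

\subsubsection{The support entropy decays slowly}
Let $\phi(s)=H(I\mid Y_s)/(j\log M)$. We show that
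\begin{equation}\label{eq:slow}
\phi(s)+\kappa\ge\tfrac12(s/M)^{-2/\log M}\qquad\text{for }s\ge M.
\end{equation}
We have
\[
H(I\mid Y_s)=j\log M-\mathsf I(X;Y_s)+\mathsf I(X;Y_s\mid I).
\]
The identity of Guo, Shamai and Verd\'u \cite{GSV} states that
$\frac{\de}{\de s}\mathsf I(X;Y_s)=\frac12\E\|BX-\E[BX\mid Y_s]\|^2$.
Comparison with the estimator $Y_s/\sqrt s$ bounds this derivative by $(j+m)/(2s)$.

Write $b_i$ for the columns of $B$. Then $\mathsf I(X;Y_s\mid I)=\frac12\E\log\det\Sigma$, where $\Sigma={\rm Id}+s\sum_rb_{I_r}b_{I_r}^*$. Let $\Sigma_{-r}$ omit the $r$th term. For $i$ in block $r$, put $q_i=s\,b_i^*\Sigma_{-r}^{-1}b_i$. The Sherman--Morrison formula gives $s\frac{\de}{\de s}\log\det\Sigma=\sum_rq_{I_r}/(1+q_{I_r})$. Therefore
\begin{equation}\label{eq:rate}
-s\,\frac{\de}{\de s}H(I\mid Y_s)\le\frac12\Big(m+\sum_r\E\frac1{1+q_{I_r}}\Big).
\end{equation}

Next we bound the last sum by the entropy itself. Condition on $I_{-r}$, the positions in the other blocks. The likelihood ratio of $Y_s$ under $I_r=i$, relative to $\mathsf N(0,\Sigma_{-r})$, is
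\[
L_i=(1+q_i)^{-1/2}\exp\Big\{\frac{q_i\psi_i^2}{2(1+q_i)}\Big\}.
\]
Here $\psi_i$ is the coordinate of $\Sigma_{-r}^{-1/2}Y_s$ in the direction of $\Sigma_{-r}^{-1/2}b_i$, or in any fixed direction if $b_i=0$. Under $I_r=i$ it is $\mathsf N(0,1+q_i)$.

Let $\pi=M^{-1}\sum_i(1+q_i)^{-1/2}$, the sum being over block $r$. The conditional entropy of $I_r$ is the mean of the nonnegative variable $\log(\sum_iL_i/L_{I_r})$. The event $|\psi_{I_r}|\le1$ has probability at least $\pi/2$. On it, $L_{I_r}\le2$ and $\sum_iL_i\ge M\pi$. If $\pi\ge\kappa$, then $\log(M\pi/2)\ge\frac12\log M$ by \eqref{eq:sizes}. In every case, then, the conditional entropy is at least $\frac14(\pi-\kappa)\log M$.

Now use $H(I\mid Y_s)\ge\sum_rH(I_r\mid Y_s,I_{-r})$ and $(1+q)^{-1/2}\ge(1+q)^{-1}$. They give
\[
\sum_r\E\frac1{1+q_{I_r}}\le j\big(\kappa+4\phi(s)\big).
\]
Since $m/j\le\kappa$, \eqref{eq:rate} becomes $-s\phi'(s)\le2(\phi(s)+\kappa)/\log M$. At $s=M$ we have
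\[
\mathsf I(I;Y_s)\le\frac M2\,\E\|BX\|^2\le\frac{j+m}2\le j,
\]
so $\phi(M)\ge1/2$. Integrating the differential inequality proves \eqref{eq:slow}.

\subsubsection{The estimator forces small entropy}
Let $R=\lceil1/\kappa\rceil$ and $s_1=Rs_*\ge M$. We show that $\phi(s_1)\le K\kappa$.

Call a value of $(I,g)$ \emph{good} if the following three conditions hold:
\begin{itemize}
\item given this value, the event in \eqref{eq:est} has probability at least $1/4$;
\item at most $40\kappa j$ of the $g_r$ satisfy $|g_r|\le2\kappa$;
\item $\max_r|g_r|\le j$.
\end{itemize}
The first has probability at least $0.23$. The second fails with probability at most $0.04$, by Markov's inequality. So there is a compact set $E$ of good values with $\prob(E)\ge1/8$.

In a product of $j$ probability spaces, the Hamming distance to a set $E$ satisfies $\prob(E)\,\prob\{{\rm dist}(\cdot,E)\ge\Delta\}\le e^{-\Delta^2/j}$ \cite[Proposition 2.1.1]{Tal}. Take $\Delta=j^{2/3}$. With probability at least $1-\kappa$, we have $\max_r|g_r|\le j$, and $X$ differs from some good signal $X'$ in at most $\Delta$ blocks. Fix such an $X$ and $X'$.

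The vector $X'-X$ has at most $2\Delta$ nonzero entries, each of size at most $2j$. The set of all such vectors has a $(\kappa/\sqrt{s_1})$-net $\mathcal V$ with
\[
\log|\mathcal V|\le K\Delta\log(Njs_1/\kappa)\le Kj^{2/3}\log j\,\log M\le\kappa j\log M .
\]
Here we used \eqref{eq:sizes} and the assumed bound on $\log C$.

We now build a list of position vectors from $Y_{s_1}$ and independent randomness. For each $v\in\mathcal V$, form $Y_{s_1}+\sqrt{s_1}Bv$. Convert it into $R$ independent observations at level $s_*$. This is possible because their normalized sum is a sufficient statistic and is an observation at level $s_1$. Apply $\hat X$ to each of them, and record the position of the largest magnitude in each block.

For the $v$ nearest to $X'-X$, the shifted observation is within total variation $\kappa$ of an observation of $X'$. So, with probability at least $1-\kappa-(3/4)^R\ge1-2\kappa$, one of the estimates satisfies $\|\hat X-X'\|^2\le\kappa^3j$. A block with $|g'_r|>2\kappa$ and a wrongly recorded position contributes at least $(g'_r)^2/2>\kappa^2$ to this error. The recorded positions therefore differ from $I$ in at most $\kappa j+40\kappa j+\Delta\le42\kappa j$ blocks.

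Enlarge the list by all position vectors within this Hamming distance of its members. The logarithm of its size is then at most $K\kappa j\log M$, and it contains $I$ with probability at least $1-3\kappa$. Fano's inequality for lists gives $\phi(s_1)\le K\kappa$.

\subsubsection{Conclusion}
Combining this bound with \eqref{eq:slow} gives
\[
\log\frac{s_1}M\ge\frac12\log M\,\log\frac1{K\kappa}.
\]
By \eqref{eq:est}, $s_1/M\le32(C+1)^2\kappa^{-4}$. Since $M$ and $1/\kappa$ are large, it follows that $\log C\ge c\log M\log(1/\kappa)$. By \eqref{eq:sizes}, this is the lower bound. \qed

\subsection{Necessity of $k+1$ Measurements}

Let $n=k<N$, and consider exact recovery without noise. Put independent $\mathsf N(0,\beta^2)$ entries on a set $J_0$ of $k-1$ coordinates. On one of two further coordinates, chosen by a fair coin, put $\pm e^V$ with a random sign and with $V$ uniform on $[0,\beta']$. Fix a realization of the scheme. If $A_{J_0}$ is not injective, exact recovery has probability zero.

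Otherwise let $\beta\to\infty$. As in the first step above, the data can then be simulated from a single number $\pm a_ie^V$, where $i\in\{1,2\}$ is the chosen coordinate. If $a_i=0$, recovery fails whenever $i$ is chosen. If $a_1a_2\ne0$, the total variation distance between the two laws tends to zero as $\beta'\to\infty$. In both cases the limiting success probability is at most $1/2$. By the reverse Fatou lemma, the same holds after averaging over the scheme. So the infimum over $k$-sparse signals of the success probability is at most $1/2$.

\begin{thebibliography}{99}
\bibitem{DMM} D. L. Donoho, A. Maleki and A. Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci.} 106, 2009. arXiv:0907.3574.
\bibitem{BM} M. Bayati and A. Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory} 57, 2011.
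\bibitem{BLM} M. Bayati, M. Lelarge and A. Montanari, ``Universality in polytope phase transitions and message passing algorithms,'' \emph{Ann. Appl. Probab.} 25, 2015.
\bibitem{RV18} C. Rush and R. Venkataramanan, ``Finite sample analysis of approximate message passing algorithms,'' \emph{IEEE Trans. Inf. Theory} 64, 2018.
\bibitem{LW} G. Li and Y. Wei, ``A non-asymptotic distributional theory of approximate message passing for sparse and robust regression,'' arXiv:2401.03923.
\bibitem{DJoM} D. L. Donoho, I. Johnstone and A. Montanari, ``Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising,'' \emph{IEEE Trans. Inf. Theory} 59, 2013.
\bibitem{WV} Y. Wu and S. Verd\'u, ``Optimal phase transitions in compressed sensing,'' \emph{IEEE Trans. Inf. Theory} 58, 2012.
\bibitem{KMSSZ} F. Krzakala, M. M\'ezard, F. Sausset, Y. Sun and L. Zdeborov\'a, ``Statistical-physics-based reconstruction in compressed sensing,'' \emph{Phys. Rev. X} 2, 2012.
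\bibitem{DJM} D. L. Donoho, A. Javanmard and A. Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory} 59, 2013.
\bibitem{JP} S. Jalali and H. V. Poor, ``Universal compressed sensing,'' arXiv:1406.7807.
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{PW} E. Price and D. P. Woodruff, ``Applications of the Shannon--Hartley theorem to data streams and sparse recovery,'' \emph{Proc. IEEE ISIT}, 2012.
\bibitem{RV13} M. Rudelson and R. Vershynin, ``Hanson--Wright inequality and sub-Gaussian concentration,'' \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{RV09} M. Rudelson and R. Vershynin, ``Smallest singular value of a random rectangular matrix,'' \emph{Comm. Pure Appl. Math.} 62, 2009.
\bibitem{Lep} O. V. Lepski, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.} 35, 1990.
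\bibitem{RGV} C. Rush, A. Greig and R. Venkataramanan, ``Capacity-achieving sparse superposition codes via approximate message passing decoding,'' \emph{IEEE Trans. Inf. Theory} 63, 2017.
\bibitem{ZD} X. Zhao and W. Dai, ``Power allocation in compressed sensing of non-uniformly sparse signals,'' arXiv:1402.4612.
\bibitem{WR} D. Wipf and B. Rao, ``Comparing the effects of different weight distributions on finding sparse representations,'' \emph{Adv. Neural Inf. Process. Syst.} 18, 2005.
\bibitem{AKO} A. Andoni, R. Krauthgamer and K. Onak, ``Streaming algorithms via precision sampling,'' \emph{Proc. IEEE FOCS}, 2011.
\bibitem{FRG} A. K. Fletcher, S. Rangan and V. K. Goyal, ``Ranked sparse signal support detection,'' arXiv:1110.6188.
\bibitem{StOMP} D. L. Donoho, Y. Tsaig, I. Drori and J.-L. Starck, ``Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory} 58, 2012.
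\bibitem{HTP} S. Foucart, ``Hard thresholding pursuit: an algorithm for compressive sensing,'' \emph{SIAM J. Numer. Anal.} 49, 2011.
\bibitem{Pol} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.} 4, 1964.
\bibitem{AGK} R. Ahlswede, P. G\'acs and J. K\"orner, ``Bounds on conditional probabilities with applications in multi-user communication,'' \emph{Z. Wahrsch. Verw. Gebiete} 34, 1976.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory} 51, 2005.
\bibitem{Tal} M. Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES} 81, 1995.
\end{thebibliography}

\end{document}
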